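# A Short Proof of the Approximation Bounds for Coflow Scheduling in General Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A coflow is a group of flows that counts as finished only when its last member finishes. Jahanjou, Kantor and Rajaraman studied the total weighted completion time of coflows in a directed network with $m$ edges. They obtained constant-factor approximations for packets, with or without given paths, and for circuits with given paths. For circuits whose paths must be chosen, they obtained an $O(\log m/\log\log m)$-approximation.

We give a short proof of all four bounds, with deterministic algorithms. A known doubling argument reduces each problem to rounding an ordinary multicommodity flow, with no time-indexed variables. For circuits, the rounding takes a few lines. For packets, a single halving lemma chooses both the paths and the schedule, so no packet routing or job shop theorem is assumed. The outside tools are linear programming, Hoeffding's inequality and the algorithmic Lovász Local Lemma. As in the original model, packet queues are unbounded.

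## 1. Introduction

A distributed computation often cannot proceed until a whole group of data transfers has ended. Chowdhury and Stoica [4] called such a group a *coflow*. When several coflows compete for a network, a natural goal is to minimize the weighted sum of their completion times. Jahanjou, Kantor and Rajaraman [8] considered two versions of this problem.

- **Circuit-based coflows:** each flow is a volume of data, sent along one path at a rate chosen by the scheduler.
- **Packet-based coflows:** each flow is one packet, which advances by at most one edge per step.

This paper reproves their approximation guarantees. We first fix the models, then state the theorem and compare its proof with earlier ones.

### 1.1 Models and Notation

The network is a directed graph $G=(V,E)$ with $m\ge 3$ edges and capacities $c(e)>0$. There are $N$ flows, partitioned into coflows $F_k$ with weights $\omega_k\ge0$. A flow $f$ has a source $s_f$, a destination $d_f\neq s_f$ reachable from it, a size $\sigma_f>0$, and its own release time $r_f\ge0$. Each flow uses one simple path, which is either given or chosen by the algorithm. Input numbers are rational and written in binary.

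The completion time $C_k$ of $F_k$ is the time at which its last flow finishes. The objective is $\sum_k\omega_kC_k$.

**Circuits.** From time $r_f$ on, flow $f$ may receive a bandwidth $b_f(t)\ge 0$, which it occupies on every edge of its path. It finishes once $\int b_f$ reaches $\sigma_f$. The bandwidths on an edge $e$ must never sum to more than $c(e)$.

**Packets.** Time is discrete, and all sizes and capacities are $1$. In each step a released packet either waits or crosses one edge, and no two packets cross the same edge together. Any number of packets may wait at a node.

### 1.2 Our Results and Techniques

**Theorem 1.** *In the models of §1.1, total weighted coflow completion time can be approximated in deterministic polynomial time within the ratios in the last column of Table 1.*

| Model | Paths | Ratio in [8] | Ratio proved here |
|---|---|---|---|
| Circuit-based | given | $17.6$ | $16$ |
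| Circuit-based | not given | $O(\log m/\log\log m)$ | $O(\log m/\log\log m)$ |
| Packet-based | given | $O(1)$ | $O(1)$ |
| Packet-based | not given | $O(1)$ | $O(1)$ |

*Table 1: Approximation ratios. Our constant for packets is very large, and we have not tried to reduce it.*

As observed in [8], the one nonconstant ratio has the best possible order. For a single coflow with unit sizes, unit capacities and no release times, the optimum equals the minimum congestion of a routing. This is hard to approximate within $\Omega(\log m/\log\log m)$ unless $\mathbf{NP}\subseteq\mathbf{BPTIME}(n^{O(\log\log n)})$ [5].

The proof in [8] uses three interval-indexed linear programs, one of them on a time-expanded graph, and rounds them by merging fractional solutions across intervals. For packets it also invokes theorems of Queyranne and Sviridenko [14] and of Srinivasan and Teo [18]. These in turn rest on the scheduling theorem of Leighton, Maggs and Rao [10]. We replace this machinery in two steps.

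First, we consider one deadline $T$ at a time and ask how much weight must remain unfinished at time $T$. The relaxation of this question is a static flow problem that serves all four cases. Solutions for different deadlines need not be consistent, so nothing has to be merged.

Second, we treat every decision about packets as a choice between two alternatives. One lemma says that such choices can be made so that all loads are nearly halved. Repeatedly halving each packet's list of candidate paths produces a routing. Repeatedly halving the time window of each hop produces a schedule. In particular, we prove the $O(\text{congestion}+\text{dilation})$ bound that we need.

### 1.3 Previous Work

**Coflows.** For circuits with given paths, Chowdhury et al. [3] improved the ratio to $2+\epsilon$ by randomly stretching the solution of a time-indexed program. We do not match that constant. Lindermayr, Liu and Megow [12] give general frameworks for group completion times, also based on time- or interval-indexed programs. The other model in [3] lets a flow split over many paths, so it does not cover the choice of a single path.

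**Machine scheduling.** Doubling deadlines is the method of Hall, Schulz, Shmoys and Wein [7]. The version that minimizes unfinished weight and rounds a linear program at $1/2$ is due to Garg, Kumar and Pandit [6], who obtained the ratio $16$ for online concurrent open shop. Khuller et al. [9] applied it to coflows on a switch. Lemmas 2 and 3 are this argument with routing variables added, and §2.1 is essentially the proof of [6] with edges as machines.

**Circuit-based coflows.** Like [8], we choose paths by the randomized rounding of Raghavan and Thompson [16]. We derandomize it as in Raghavan [15]. Deleting the edges that are too slow for the current deadline follows Lenstra, Shmoys and Tardos [11].

**Packet-based coflows.** The simplest earlier proof of the Leighton–Maggs–Rao bound that we know is Rothvoss's [17]. From it we take the idea of delaying blocks of hops at many scales and fixing the scales from coarse to fine. Here each delay is one binary digit, which turns his estimates of conditional probabilities into a plain count. Both [10] and [17] also bound queue sizes, which Theorem 1 does not require. In a similar spirit, a recent preprint [19] shifts blocks of operations by vector balancing to obtain a logarithmic bound for flow shops. Repeated halving with the Local Lemma is a classical device (see Alon [1]), and discarding long paths by Markov's inequality is as in [18].

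We treat circuits in §2 and packets in §3, and close with open problems in §4.

## 2. Circuit-based coflows

We begin with two lemmas that hold for circuits and packets alike. We apply them to circuits with given paths in §2.1 and without given paths in §2.2.

### Two lemmas

Fix any feasible schedule for comparison, and let $W^*(t)$ be the total weight of the coflows that it completes strictly after time $t$. The cost of this schedule is $\int_0^\infty W^*(t)\,dt$.

**The linear program.** Fix a deadline $T>0$. Call an edge $e$ *usable* for $f$ if $r_f\le T$, $\sigma_f\le Tc(e)$, and, when paths are given, $e$ lies on the path of $f$. The variables are a number $z_k\in[0,1]$ for each coflow and a vector $y_f\in\mathbb R_{\ge0}^E$ for each flow.

$$\text{Minimize }\sum_k\omega_k(1-z_k)\quad\text{subject to}$$

$$y_f\text{ is an }s_f\text{–}d_f\text{ flow of value }z_k\text{ on the edges usable for }f\qquad\forall k,\ f\in F_k\tag{1}$$

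$$\sum_f\sigma_f\,y_f(e)\le Tc(e)\qquad\forall e\tag{2}$$

$$\sum_e y_f(e)\le Tz_k\qquad\forall k,\ f\in F_k\quad\text{(packets only).}\tag{3}$$

Compute an optimal solution, taking one with all $z_k=1$ if there is one. Let $S_T$ be the set of coflows with $z_k\ge1/2$. We call their flows the *batch* of $T$.

For $f\in F_k$ in the batch, decompose the unit flow $y_f/z_k$ into at most $m$ simple paths and some cycles, and discard the cycles. The path weights sum to $1$, so they define a random path $P_f$ on usable edges. In particular, $r_f\le T$.

**Lemma 2.** *The coflows outside $S_T$ have total weight at most $2W^*(T)$. Every edge $e$ satisfies*

$$\sum_{f\text{ in the batch}}\sigma_f\Pr[e\in P_f]\le 2Tc(e).\tag{4}$$

*In the packet model, moreover, $\mathbb E|P_f|\le T$ for every $f$ in the batch.*

*Proof.* Set $z_k=1$ for the coflows that the comparison schedule completes by time $T$. For each of their flows, let $y_f$ be the indicator vector of its path. Set all other variables to $0$.

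These flows are released by time $T$, and an edge $e$ carries volume at most $Tc(e)$ by then. Hence their paths are usable, and (1) and (2) hold. A packet crosses at most $T$ edges by time $T$, so (3) holds. The optimal value is therefore at most $W^*(T)$.

In the optimal solution, each coflow outside $S_T$ contributes at least $\omega_k/2$ to this value, which proves the first claim. The other two follow from (2) and (3), since $\Pr[e\in P_f]\le y_f(e)/z_k\le 2y_f(e)$. ∎

The second lemma runs the batches one after another. Let $T_0=\min_f\sigma_f/\max_e c(e)$, and note that no coflow can finish before $T_0$. The *deadlines* are $T_0,2T_0,4T_0,\dots$, ending with the first that is at least

$$\max_f r_f+m\sum_f\sigma_f\Big/\min_e c(e).$$

There are polynomially many deadlines, and for packets they are $1,2,4,\dots$. The last one leaves time to send all flows one by one, so its batch contains every flow.

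**Lemma 3.** *Let $\rho$ be a positive integer. Suppose that for each deadline $T$ we can find, in polynomial time, a schedule of length at most $\rho T$ for the batch of $T$, ignoring release times. Then there is a polynomial-time $8\rho$-approximation.*

*Proof.* Run the schedule for $T$ during $(\rho T,2\rho T]$, omitting the coflows served earlier. These intervals are disjoint, and release times are respected because $r_f\le T\le\rho T$. Let $W(t)$ be the weight completed strictly after time $t$. We claim that

$$W(t)\le 2W^*\!\left(\frac{t}{4\rho}\right)\qquad\text{for all }t\ge0.\tag{5}$$

If $t<2\rho T_0$, the right side is twice the total weight. Otherwise let $T$ be the largest deadline with $2\rho T\le t$, so that all of $S_T$ is complete at time $t$. If $T$ is the last deadline, then $W(t)=0$. If not, then $T>t/(4\rho)$, and Lemma 2 gives $W(t)\le2W^*(T)\le2W^*(t/(4\rho))$.

Integrating (5) gives $\int_0^\infty W\le 8\rho\int_0^\infty W^*$. ∎

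It remains to schedule a single batch. From now on, $T$ is a fixed deadline and $f$ ranges over its batch.

### 2.1 Paths Are Given

Here $P_f$ is the given path. Give each flow the constant bandwidth $\sigma_f/(2T)$ for a time $2T$. By (4), no capacity is exceeded. Lemma 3 with $\rho=2$ gives the ratio $16$.

### 2.2 Paths Are Not Given

**Rounding.** Draw the paths $P_f$ independently. Put $a_{fe}=\sigma_f/(Tc(e))$ and $\beta=\lceil\ln m\rceil$, and define

$$L_e=\sum_{f:\,e\in P_f}a_{fe},\qquad \Phi=\sum_e\ \prod_{f:\,e\in P_f}(1+\beta a_{fe}).$$

By independence and (4),

$$\mathbb E\,\Phi=\sum_e\prod_f\bigl(1+\beta a_{fe}\Pr[e\in P_f]\bigr)\le m\exp(2\beta)\le\exp(3\beta).$$

The same product formula gives the conditional expectation once some of the paths are fixed. We can therefore fix the paths one at a time without increasing it, and so obtain $\Phi\le\exp(3\beta)$ deterministically.

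On usable edges $a_{fe}\le1$, so convexity gives $(1+\beta)^{a_{fe}}\le1+\beta a_{fe}$. Thus $(1+\beta)^{L_e}\le\Phi$ for every edge $e$, and

$$L_e\le\rho:=\left\lceil\frac{3\beta}{\ln(1+\beta)}\right\rceil=O\!\left(\frac{\log m}{\log\log m}\right).$$

Give each flow the bandwidth $\sigma_f/(\rho T)$ for a time $\rho T$. The total bandwidth on $e$ is $c(e)L_e/\rho\le c(e)$, and Lemma 3 gives the ratio $8\rho$.

*Remark.* The condition $\sigma_f\le Tc(e)$, which has no counterpart in the program of [8, §2.2], is needed here. One flow of size $m$ can be spread over $m$ parallel unit-capacity edges and finish in time $1$, but it takes time $m$ on any single path.

## 3. Packet-based coflows

We first prove the halving lemma. We then use it for scheduling in §3.1 and for routing in §3.2.

The proof needs two general facts. Hoeffding's inequality states that a sum of $q$ independent $[0,1]$-valued variables exceeds its mean by $\lambda\ge 0$ or more with probability at most $\exp(-2\lambda^2/q)$. The other fact is the algorithmic Local Lemma of Moser and Tardos [13], in the deterministic form of Chandrasekaran, Goyal and Haeupler.

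**Theorem 4 ([2]).** *Consider finitely many events, each determined by a subset of a finite set of independent fair bits. Suppose that each event shares bits with at most $\Delta\ge1$ others and has probability at most $(3(\Delta+1))^{-2}$. Suppose also that its probability, conditioned on any partial assignment, is computable in polynomial time. Then an assignment avoiding all the events can be found deterministically, in time polynomial in $\Delta$ and the numbers of bits and events.*

This is the sequential theorem of [2] with $x(A)=1/(\Delta+1)$ and $\epsilon=1/2$.

Define

$$g(n)=n+n^{3/4},\qquad n_0=2^{30}.$$

The second term of $g$ absorbs the error made in each halving.

**Lemma 5 (Halving).** *Let $n\ge n_0$ be an integer. Suppose that finitely many items are partitioned into pairs, and that we are given a family of sets of items. Suppose that each set has at most $g(2n)$ items and each item lies in at most $n^3$ sets. Then we can keep exactly one item from each pair so that each set retains at most $g(n)$ items. This takes time polynomial in $n$ and the input size.*

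*Proof.* Choose from each pair by an independent fair bit. The number of items kept in a set $A$ is a sum of independent $[0,1]$-valued variables, one for each pair meeting $A$. There are at most $g(2n)\le4n$ such pairs, and the mean is

$$|A|/2\le n+2^{-1/4}n^{3/4}\le g(n)-n^{3/4}/7.$$

By Hoeffding's inequality, $A$ retains more than $g(n)$ items with probability at most $\exp(-\sqrt n/98)$. This event shares bits with at most $\Delta=4n\cdot2n^3$ others, and its conditional probabilities are binomial tails. For $n\ge n_0$ we have $\exp(-\sqrt n/98)\le(3(8n^4+1))^{-2}$, so Theorem 4 applies. ∎

### 3.1 Paths Are Given

The next lemma is the makespan bound of Leighton, Maggs and Rao [10].

**Lemma 6.** *Let $K\ge n_0$ be a power of two. Suppose that each packet is available at time $0$ and has a simple path of at most $K$ edges, and that each edge lies on at most $g(K)$ of these paths. Then a schedule of length at most $6n_0K$ can be found in time polynomial in $K$ and the input size.*

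*Proof.* A *hop* is the crossing of one edge by one packet. Number the hops of each packet $h=0,1,\dots$. The *scales* are the powers of two $n$ with $n_0\le n<K$.

At each scale $n$, cut each packet's hops into *blocks* according to the value of $\lfloor h/n^2\rfloor$, and give every block its own bit. For a given packet, let $x_n(h)$ be the bit of the scale-$n$ block containing hop $h$. Assign this hop to the slot

$$t(h)=h+\sum_{\text{scales }n}n\Bigl(\lfloor h/n^2\rfloor+x_n(h)\Bigr).\tag{6}$$

Whatever the bits are, each summand is nondecreasing in $h$, because $x_n(h)$ can change only when the floor increases. So the slots of a packet increase strictly along its path. Also,

$$0\le t(h)<K+K\sum_n\frac1n+\sum_n n\le3K.$$

We now fix the bits one scale at a time, from the largest to the smallest. Let $w\in\{K,K/2,\dots,n_0\}$, and suppose that the bits of all scales $n\ge w$ are fixed. The *window* of a hop is then $[a,a+w)$, where $a$ is the value of (6) with the remaining bits set to $0$. We maintain the following invariant.

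> For every edge $e$ and integer $t$, at most $g(w)$ hops across $e$ have $t$ in their window.

For $w=K$ this holds by hypothesis. Assume it for $w=2n$, where $n$ is a scale. Setting the bit of a scale-$n$ block to $0$ selects the left half of the window for every hop in the block. Setting it to $1$ selects the right half. Regard these two settings as a pair of items, and let $A(e,t)$ be the set of items that give some hop across $e$ a half containing $t$.

Each hop across $e$ whose window contains $t$ contributes exactly one item to $A(e,t)$, and other hops contribute none. Hence $|A(e,t)|\le g(2n)$. An item concerns at most $n^2$ hops and $n$ slots for each, so it lies in at most $n^3$ sets.

Set the bits by Lemma 5. A block crosses $e$ at most once, so the hops across $e$ whose new window contains $t$ correspond one-to-one to the items kept in $A(e,t)$. This proves the invariant for $w=n$.

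When $w=n_0$, all bits are fixed and the slot of each hop lies in its window. So at most $g(n_0)\le2n_0$ hops share an edge and a slot. Replace each of the $3K$ slots by $2n_0$ steps, and let these hops take turns. ∎

Now consider the batch of $T$ with its given paths. By Lemma 2, each path has at most $T$ edges and each edge lies on at most $2T$ paths. Let $K\ge n_0$ be the smallest power of two that bounds both the path lengths and the number of paths on any edge. Then $K\le n_0T$. Also $K=O(m+N)$, so Lemma 6 runs in polynomial time. Hence Lemma 3 applies with $\rho=6n_0^2$.

### 3.2 Paths Are Not Given

**Candidates.** Let $M$ be the smallest power of two with $M\ge m$. We give each packet $f$ of the batch a list of $M$ candidate paths, with repetitions allowed.

By Lemma 2 and Markov's inequality, $\Pr[|P_f|\le2T]\ge1/2$. Take $\lfloor4M\Pr[P_f=P]\rfloor$ copies of each path $P$ with at most $2T$ edges. Since $P_f$ takes at most $m$ values, this gives at least $2M-m\ge M$ copies, of which we keep exactly $M$. By (4), each edge lies on at most $8MT$ candidates in total.

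Let $K\ge n_0$ be the smallest power of two such that each candidate has at most $K$ edges and each edge lies on at most $MK$ candidates. Then $K\le\max(n_0,8T)\le n_0T$, and again $K=O(m+N)$.

**Rounding.** We halve the lists repeatedly, maintaining the following invariant.

> When each list has $j$ candidates, each edge lies on at most $g(jK)$ candidates.

This holds for $j=M$. To pass from $2j$ to $j$, pair up the candidates within each list. For each edge, form the set of candidates that use it. Each set has at most $g(2jK)$ members, and each candidate lies in at most $K$ sets. Lemma 5 with $n=jK$ then gives the invariant for $j$.

When $j=1$, each packet has one path of at most $K$ edges, and each edge lies on at most $g(K)$ paths. Lemma 6 schedules the batch in at most $6n_0K\le6n_0^2T$ steps, so Lemma 3 applies with $\rho=6n_0^2$. This completes the proof of Theorem 1. ∎

## 4. Conclusion and Open Problems

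All four guarantees of [8] follow from one static flow relaxation and doubling, together with randomized rounding for circuits and one halving lemma for packets. Inequality (5) also gives a little more, since it compares our schedule with every feasible schedule at every moment.

The cost of this simplicity lies in the constants, especially for packets. It would be interesting to know whether an equally short argument can give a small constant there. Another question is whether the slots (6) can be adjusted to keep queues bounded without lengthening the proof.
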